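# Population-Proportional Alignment from Two Set Inclusions

Claude

*Autonomous unpublished manuscript*

## Abstract

A preference learning algorithm sees only pairwise comparisons, yet its policy should reflect how many evaluators favor each alternative. Kim, Zhang, Ozdaglar, and Parrilo showed that normalizing worst-case pairwise win rates achieves this approximately: the resulting policy satisfies monotonicity, Pareto efficiency, population-proportional alignment, and population-bounded manipulability. We give a shorter proof of their result, with all of its quantitative bounds. The proof works directly with sets of rankings and needs neither a characterization of feasible populations nor an analysis of optimal misreports. It also covers a case omitted from the original argument. Finally, we show that the algorithm attains the best uniform proportionality constant, and we determine its exact manipulability constant.

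## 1 Introduction

Learning from human comparisons is a standard way to align artificial intelligence systems. Reinforcement learning from human feedback fits a reward to the comparisons (Christiano et al., 2017), while Nash learning from human feedback solves a game defined by them (Munos et al., 2024). When evaluators disagree, each method acts as a voting rule and can be studied through social choice theory (Siththaranjan et al., 2024; Halpern et al., 2026).

Without regularization, both methods can give probability zero to the favorite alternative of almost half the population. Random dictatorship avoids this by adopting the top choice of a random evaluator (Brandt, 2017), but it cannot be computed from aggregate pairwise data.

Kim et al. (2025) addressed this difficulty by selecting each alternative with probability proportional to its worst pairwise win rate. Their main result is that this rule satisfies four axioms, with explicit bounds on proportionality and manipulation. Their proof, the only one we know of, decomposes the data into group-specific preference functions, characterizes the populations consistent with the data, and identifies the best report of a manipulating group. These constructions turn out to be unnecessary for the guarantees. Appendix B discusses the earlier ideas that we use.

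### 1.1 Our contribution

We prove the main result of Kim et al. in full, namely their Theorems 4.4, 4.6, 4.10, and 4.11, including the bounds in their Lemmas 4.7 and 4.9. The proof uses only the definitions. The original proof is already elementary, so our gain lies in removing steps. The simplifications concern the population bound, proportionality, and manipulability; for monotonicity and Pareto efficiency we keep essentially the original reasoning. We also obtain two sharp constants from the same inequalities.

**Organization of the paper.** Sections 2 and 3 give the model and the axioms. Section 4 states the theorem, compares the two proofs, and presents the sharp constants. Appendix A lists the notation, and Appendix C contains the entire proof of the theorem.

## 2 Preliminaries

### 2.1 Rankings and profiles

Let $\mathcal Y=\{y_1,\dots,y_M\}$ with $M\ge2$, and let $\mathcal S$ be the set of strict rankings of $\mathcal Y$. A *profile* $\sigma$ is a probability distribution on $\mathcal S$. We write $\sigma_r$ for the mass of a ranking $r$ and $\sigma(E)$ for the mass of a set $E\subseteq\mathcal S$. For $i\ne j$, define

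$$
G_i:=\{r: y_i\text{ is first in }r\},\qquad A_{ij}:=\{r: y_i\text{ is above }y_j\text{ in }r\}.
$$

The sets $G_i$ partition $\mathcal S$, and $A_{ji}$ is the complement of $A_{ij}$. The *population share* of group $G_i$ is $w_i:=\sigma(G_i)$.

### 2.2 Preference learning algorithms

A *probabilistic social choice function* (PSCF) $\Phi$ maps each profile to a *policy*, that is, a distribution on $\mathcal Y$. The *preference function* of $\sigma$ is $\mathrm P^\sigma(y_i\succ y_j):=\sigma(A_{ij})$. A PSCF is *implementable* by a preference learning algorithm if $\Phi(\sigma)$ depends on $\sigma$ only through $\mathrm P^\sigma$.

## 3 Axiomatic framework

We use the four axioms as formulated by Kim et al. (2025). The first two are classical.

**Definition 3.1 (Monotonicity).** Suppose $\sigma'$ arises from $\sigma$ by transferring mass from a ranking $r$ to a ranking $r'$ in which $y_k$ has moved up and the other alternatives keep their relative order. A PSCF $\Phi$ is *monotone* if $\Phi(\sigma')(y_k)\ge\Phi(\sigma)(y_k)$ in every such case.

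**Definition 3.2 (Pareto efficiency).** A PSCF $\Phi$ is *Pareto efficient* if $\sigma(A_{ij})=1$ implies $\Phi(\sigma)(y_i)\ge\Phi(\sigma)(y_j)$.

The other two bound the probability of a group's favorite from below and from above.

**Definition 3.3 ($\alpha$-PPA).** Let $\alpha$ map profiles to $(0,1]$. A PSCF $\Phi$ satisfies *$\alpha$-population-proportional alignment* if $\Phi(\sigma)(y_i)\ge\alpha(\sigma)\,w_i$ for all $\sigma$ and $i$.

**Definition 3.4 ($\gamma$-PBM).** A *manipulation of $\sigma$ by $G_k$* is a profile $\sigma'=\sigma+w_k\big(\tau-\sigma(\cdot\mid G_k)\big)$, where $\tau$ is any profile. If $w_k=0$, this means $\sigma'=\sigma$. Let $\gamma=(\gamma_1,\gamma_2)$ with $\gamma_1>0$ and $\gamma_1+\gamma_2=1$. A PSCF $\Phi$ satisfies *$\gamma$-population-bounded manipulability* if $\Phi(\sigma')(y_k)\le\gamma_1w_k+\gamma_2$ for all such $\sigma$, $k$, and $\sigma'$.

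## 4 Algorithm and theoretical guarantees

### 4.1 The algorithm and its axiomatic guarantees

**Definition 4.1 (Kim et al., 2025).** The implementable PSCF $\Phi^*$ is given by

$$
u_i:=\min_{j\ne i}\sigma(A_{ij}),\qquad U:=\sum_{i=1}^M u_i,\qquad \Phi^*(\sigma)(y_i):=\frac{u_i}{U}.
$$

For $\delta\in[0,1]$, call $y_i$ *$\delta$-dominated* if $\sigma(A_{ji})\ge\delta$ for some $j\ne i$. Let $N$ count the alternatives that are not $\delta$-dominated. Choose distinct indices $a,b$ such that $w_a$ is the largest share and $w_b$ is the second largest, and set

$$
D:=(N-1)(1-w_a)+(1-w_b)+(M-N)(1-\delta).
$$

**Theorem 4.2 (Kim et al., 2025).** *The following hold for every profile $\sigma$ and every $\delta\in[0,1]$.*

1. ***Population bound.*** *We have $w_i\le u_i$ for all $i$. Since $u$ depends only on $\mathrm P^\sigma$, the shares of every profile with the same preference function obey these bounds.*

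2. ***Monotonicity and Pareto efficiency.*** *$\Phi^*$ satisfies both axioms.*

3. ***PPA.*** *We have $\Phi^*(\sigma)(y_i)\ge w_i/U$ for all $i$, and $1\le U\le D$. Hence $\Phi^*$ satisfies $\alpha$-PPA with $\alpha(\sigma)=1/D$.*

4. ***PBM.*** *Every manipulation $\sigma'$ of $\sigma$ by $G_k$ satisfies*
$$
\Phi^*(\sigma')(y_k)\le\frac{u_k}{u_k+1-w_k}\le\frac{1+w_k}{2}.
$$
*Hence $\Phi^*$ satisfies $(1/2,1/2)$-PBM.*

The proof is in Appendix C. Its starting point is the pair of inclusions

$$
G_i\subseteq A_{ij}\subseteq\mathcal S\setminus G_j .
$$

The first bounds each $u_i$ from below and the second bounds it from above, which gives proportionality. They also control manipulation. A misreport by $G_k$ can take mass only from $G_k$, while the other groups and the sets on which $y_k$ loses a comparison all lie outside $G_k$.

### 4.2 Comparison with the original proof

The table lists what each step requires. Its appendix letters refer to Kim et al. (2025).

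| Step | Original proof | Present proof |
|---|---|---|
| $w_i\le u_i$ | Characterize the feasible shares through $M$ group preference functions, then bound the mixture (G, H) | One inclusion |
| $U\le D$ | Split the sum into three parts (M) | Sum one termwise bound |
| First PBM bound | Identify an optimal report and evaluate the policy there (O) | Sets disjoint from $G_k$ lose no mass, whatever the report |
| Second PBM bound | Reduce to a factored quadratic inequality (O) | A denominator is at most $2$ |
| Monotonicity and Pareto efficiency | Track the scores (L) | Essentially unchanged |

The termwise bound also closes a small gap. The original proof splits the alternatives into $y_a$, the $N-1$ other undominated alternatives, and the $M-N$ dominated ones. This presumes that $y_a$ is undominated, which can fail. For example, put masses $0.4$, $0.3$, and $0.3$ on

$$
y_1\succ y_2\succ y_3,\qquad y_2\succ y_3\succ y_1,\qquad y_3\succ y_2\succ y_1 .
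$$

Then $y_1$ has the largest share and is $0.6$-dominated. The stated inequality remains true, and our proof needs no separate treatment of this case.

### 4.3 Tightness of the guarantees

The next two results are not needed for Theorem 4.2. Kim et al. show in their Appendix K that no implementable PSCF has a uniform PPA constant above $2/M$. Their own algorithm meets this limit.

**Proposition 4.3 (Optimal uniform PPA).** *$\Phi^*$ satisfies $\alpha$-PPA with the constant $\alpha=2/M$, and no implementable PSCF does so with a larger constant.*

See Appendix D for the proof. The manipulability constant of $\Phi^*$ can also be found exactly.

**Proposition 4.4 (Exact PBM constant).** *Let $\gamma_1>0$. Then $\Phi^*$ satisfies $(\gamma_1,1-\gamma_1)$-PBM if and only if $\gamma_1\le\frac{M-1}{2M-3}$.*

See Appendix E for the proof. Thus the constant $1/2$ in Theorem 4.2 can be improved for each fixed $M$, but it is the best constant for $\Phi^*$ that works for all $M$.

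## 5 Conclusion and future directions

The guarantees for $\Phi^*$ follow from comparing the masses of a few sets of rankings. The same comparisons give its sharp uniform constants. A natural next question is whether another implementable PSCF can keep the PPA constant $2/M$ while achieving a better PBM constant.

## A Notation

| Symbol | Meaning |
|---|---|
| $G_i$, $w_i$ | Rankings with $y_i$ first, and their mass |
| $A_{ij}$ | Rankings with $y_i$ above $y_j$ |
| $u_i$, $U$ | Worst pairwise win rate of $y_i$, and the sum of these rates |
| $w_a$, $w_b$ | Largest and second-largest shares |
| $N$, $D$ | Number of alternatives not $\delta$-dominated, and the resulting bound on $U$ |
| $w_i'$, $u_i'$ | The shares and rates of a second profile $\sigma'$ |

## B Additional related work

**Pairwise bounds on population shares.** The quantity $u_i$ is the maximin score of Simpson (1969) and Kramer (1977). The inequality $w_i\le u_i$ is an instance of regularity in random utility theory: enlarging a menu cannot make an item more likely to be chosen (Block and Marschak, 1960). Kim et al. (2025) give this intuition informally after their Theorem 4.4, and they relate the bound to the work of Tatli et al. (2024). The individual upper bounds on $u_i$ that we sum also appear in their Appendix M.

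**Coalitional manipulation.** Bounding manipulated scores by the contribution of the sincere voters is a familiar technique. Durand (2026, Section 3.1) uses it for the deterministic maximin rule. We apply it to the normalized scores.

## C Proof of Theorem 4.2

**Part 1.** A ranking with $y_i$ first has $y_i$ above $y_j$, and a ranking with $y_i$ above $y_j$ does not have $y_j$ first. So $G_i\subseteq A_{ij}\subseteq\mathcal S\setminus G_j$ for all $j\ne i$, and taking masses gives

$$
w_i\le u_i\le 1-w_j\qquad(j\ne i).\tag{1}
$$

Summing the left inequality gives $U\ge1$, so $\Phi^*$ is well defined.

Parts 2 and 4 both use the following fact, which is immediate by cross-multiplication:

$$
\Phi^*(\sigma)(y_k)=\frac{u_k}{u_k+\sum_{i\ne k}u_i}\quad\text{is nondecreasing in }u_k\text{ and nonincreasing in }\sum_{i\ne k}u_i.\tag{2}
$$

**Part 2.** Moving $y_k$ up cannot decrease any $\sigma(A_{kj})$ and cannot increase any $\sigma(A_{ij})$ with $i\ne k$. Hence $u'_k\ge u_k$ and $u'_i\le u_i$ for $i\ne k$, and (2) gives monotonicity. If $\sigma(A_{ij})=1$, then $u_j\le\sigma(A_{ji})=0$. So $y_j$ has probability zero, which gives Pareto efficiency.

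**Part 3.** By (1), $\Phi^*(\sigma)(y_i)=u_i/U\ge w_i/U$. Put $c_i=1-\delta$ if $y_i$ is $\delta$-dominated and $c_i=1-w_a$ otherwise. Then

$$
u_i\le c_i+(w_a-w_b)\,\mathbf 1_{\{i=a\}}.
$$

For a dominated $y_i$, this follows from the definition of domination and $w_a\ge w_b$. For any other $y_i$, it is (1) with $j=a$, or with $j=b$ when $i=a$. Summing over $i$ gives

$$
U\le(M-N)(1-\delta)+N(1-w_a)+(w_a-w_b)=D.
$$

**Part 4.** A manipulation by $G_k$ has $\sigma'_r\ge\sigma_r$ for all $r\notin G_k$, so no set disjoint from $G_k$ loses mass. For $i\ne k$, both $A_{ik}$ and $G_i$ are such sets. The sets $A_{ik}$ give $u_k'\le u_k$, since $u_k=1-\max_{i\ne k}\sigma(A_{ik})$. The sets $G_i$, together with (1) for $\sigma'$, give $u'_i\ge w'_i\ge w_i$, and hence $\sum_{i\ne k}u_i'\ge1-w_k$. By (2),

$$
\Phi^*(\sigma')(y_k)\le\frac{u_k}{u_k+1-w_k}=1-\frac{1-w_k}{u_k+1-w_k}\le1-\frac{1-w_k}{2}=\frac{1+w_k}{2},\tag{3}
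$$

because the denominator $u_k+1-w_k$ lies in $[1,2]$. $\qquad\blacksquare$

## D Proof of Proposition 4.3

For $i\ne j$, we have $u_i+u_j\le\sigma(A_{ij})+\sigma(A_{ji})=1$. Summing over the $M$ pairs $(1,2),\dots,(M-1,M),(M,1)$ gives $2U\le M$. Part 3 of Theorem 4.2 then yields $\Phi^*(\sigma)(y_i)\ge 2w_i/M$.

The converse follows the idea of Kim et al. (2025, Appendix K). Fix an implementable PSCF. On the preference function in which every comparison is tied, it gives some $y_i$ probability at most $1/M$. Put mass $1/2$ on a ranking with $y_i$ first and mass $1/2$ on its reverse. This profile ties every comparison and has $w_i=1/2$, so any uniform PPA constant is at most $2/M$. $\qquad\blacksquare$

## E Proof of Proposition 4.4

The PBM inequality can be rewritten as $1-\Phi^*(\sigma')(y_k)\ge\gamma_1(1-w_k)$.

For sufficiency, average the bound $u_k\le1-w_j$ from (1) over $j\ne k$. This gives $u_k\le1-\frac{1-w_k}{M-1}$, so

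$$
u_k+1-w_k\le1+\frac{M-2}{M-1}(1-w_k)\le\frac{2M-3}{M-1}.
$$

Using this bound in place of $2$ in (3) proves PBM for every $\gamma_1\le\frac{M-1}{2M-3}$.

For necessity, fix $\epsilon\in(0,1)$ and let $t=\frac{1-\epsilon}{M-1}$. Put mass $\epsilon$ on a ranking with $y_k$ first. For each $i\ne k$, put mass $t$ on a ranking with $y_i$ first and $y_k$ second. Then $w_i=\sigma(A_{ik})=t$ for all $i\ne k$, so $u_i=t$ and $u_k=1-t$. The truthful report $\sigma'=\sigma$ is an admissible manipulation, and

$$
1-\Phi^*(\sigma)(y_k)=\frac{1-\epsilon}{1+(M-2)t}.
$$

Since $w_k=\epsilon$, PBM forces $\gamma_1\le 1/(1+(M-2)t)$. Letting $\epsilon\to0$ gives $\gamma_1\le\frac{M-1}{2M-3}$. $\qquad\blacksquare$
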